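# A CRITICAL CONTRAST FOR CHANGE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jump or sharp cusp that is too faint to be seen at any one point may still be found because it persists along a curve. This paper asks how much persistence is worth when the smooth part of the image is unknown. A function is observed on an $n\times n$ grid in Gaussian noise of known variance. Either its gradient is bounded by one, or it has, on such a background, a cusp of known order $0\le\alpha<1$ and contrast $\kappa n^{-(1-\alpha)/2}$ along an unknown chord-arc curve of diameter at least $1/4$. For a quantitative version of the class of Wang (1998), we prove that there is a critical constant $0<\kappa_c<\infty$. Above $\kappa_c$ the curve can be detected, and located away from the image border to within $O(n^{-1/2}\log n)$. At and below $\kappa_c$ no test is uniformly consistent. The constant is characterized but not computed. The main step is its positivity, proved by building a background that cancels the evidence for the curve scale by scale.

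KEY WORDS: Composite null hypothesis; Edge detection; Jump curve; Moment matching; Phase transition; Sharp cusp curve.

## 1. INTRODUCTION

Consider the image model
$$z_{i_1i_2}=f(i_1/n,i_2/n)+\varepsilon_{i_1i_2},\qquad 1\le i_1,i_2\le n=2^J,\tag{1}$$
with independent $N(0,\sigma^2)$ errors. In the setting of Wang (1998), $f$ is continuously differentiable off a curve $\theta$, and $|f(q)-f(p)|\ge K|q-p|^\alpha$ in a small cone at each $p\in\theta$. Here $0\le\alpha<1$, and $\alpha=0$ describes a jump. The curve is *chord-arc*, meaning that arc length is comparable to distance. We call $K$ the *contrast*.

Wang keeps $K$ fixed and retains the candidate curves along which a wavelet transformation stays above $C_n=2\sigma n^{-1}(\log n)^{1/2}$. His estimate asks for an exceedance along a whole curve, yet $C_n$ is calibrated to prevent a false exceedance at even one point. How faint can the curve be if its persistence is fully used?

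A comparison of orders shows what is at stake. At scale $s$ the cusp contributes about $Ks^{1+\alpha}$ to the transformation, the background up to $s^2$, and the noise $\sigma/n$. The cusp dominates the background only for $s$ below $h=K^{1/(1-\alpha)}$. Its best local signal-to-noise ratio is therefore about $nh^2/\sigma$. The threshold $C_n$ requires this ratio to be of order $(\log n)^{1/2}$. But the curve passes through at least about $1/h$ squares of side $h$, so one might hope that the ratio could even tend to zero.

Earlier work supports that hope. On an $m\times m$ lattice with background mean zero, a path of elevated mean $\mu$ is detectable when $\mu\gg(\log m)^{-1/2}$. Arias-Castro, Candès, Helgason, and Zeitouni (2008) proved this for a known starting point, and Chatterjee and Zeitouni (2018) for an unknown one. Their impossibility result requires $\mu\log m\,(\log\log m)^{1/2}\to0$. Ofir et al. (2017) found a positive limiting contrast for curved edges, but for matched filters rather than for all tests. For changes of fixed size, localization has been studied by Korostelev and Tsybakov (1993), Müller and Song (1994), Henneuse (2024), and, in one dimension, Raimondo (1998).

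We show that an unknown background changes the answer. Over the classes of Section 2, the local ratio must exceed a positive critical value, and any larger value suffices. Persistence removes the logarithm in $C_n$, but no test can use it to let the ratio tend to zero.

Section 2 defines the classes. Section 3 gives the estimate and the main theorems. Section 4 contains examples, including a consequence for the lattice problem, and Section 5 lists open points. All proofs are in the Appendix.

## 2. FUNCTION CLASSES

Fix $0\le\alpha<1$, $A\ge100$, and $\sigma>0$. Let $\mathcal F_0$ consist of the continuously differentiable functions on $[0,1]^2$ with $|\nabla f|\le1$.

For $K>0$ put $h=K^{1/(1-\alpha)}$. Let $\mathcal F_1(K)$ consist of the functions on the plane for which some simple curve $\theta$, a closed and possibly unbounded set, satisfies the following conditions.

**(C1)** The curve meets $[1/4,3/4]^2$ and has diameter at least $1/4$. Any two of its points are joined by a subarc of length at most $A$ times their distance.

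**(C2)** Off $\theta$, the function is continuously differentiable and
$$|\nabla f(p)|\le\max\{1,\ AK\,d(p,\theta)^{\alpha-1}\}.$$
Also $|f(p)-f(q)|\le AK|p-q|^\alpha$ whenever $0<|p-q|\le h$.

**(C3)** If $\alpha>0$, each $p\in\theta$ is the vertex of an open sector of radius $h$ and angle $1/A$ on which $|f(q)-f(p)|\ge K|q-p|^\alpha$. If $\alpha=0$, each $p\in\theta$ is the vertex of two such sectors, and $|f(q)-f(q')|\ge K$ for $q$ in one and $q'$ in the other.

These conditions make Wang's assumptions uniform and add upper bounds near the curve. They are preserved by magnification. For $s\le1$, set
$$\tilde f(p)=s^{-1}f(p_0+sp).\tag{2}$$
If $f\in\mathcal F_1(K)$ and $\theta$ meets $p_0+s[1/4,3/4]^2$, then $\tilde f\in\mathcal F_1(Ks^{\alpha-1})$. If $p_0+s[0,1]^2$ is farther than $A^{1/(1-\alpha)}h$ from $\theta$, then $\tilde f\in\mathcal F_0$.

From now on
$$K=\kappa n^{-(1-\alpha)/2},$$
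where $\kappa>0$ is fixed. Thus $nh^2=\kappa^{2/(1-\alpha)}$. All parameters are known. The minimax testing risk is
$$R_n(\kappa)=\inf_\psi\Big\{\sup_{f\in\mathcal F_0}E_f\psi+\sup_{f\in\mathcal F_1(K)}E_f(1-\psi)\Big\},$$
where $\psi$ ranges over possibly randomized tests.

## 3. CHANGE CURVE DETECTION AND ESTIMATION

### 3.1 Chain Method

Divide $[0,1]^2$ into $n_0^2$ equal closed pixels. A *reading* of $f$ is an $n_0\times n_0$ array whose entries lie between the infimum and supremum of $f$ on the corresponding pixels.

Call $(n_0,K_0,\sigma_0)$ *resolvable* if some rule $\psi:\mathbb R^{n_0^2}\to\{0,1\}$ has the following property. Applied to any reading of any $f\in\mathcal F_0\cup\mathcal F_1(K_0)$, plus independent $N(0,\sigma_0^2)$ errors, it names the wrong class with probability at most $2^{-80}$. Define
$$\kappa_c=\inf\big\{K_0(n_0\sigma/\sigma_0)^{(1-\alpha)/2}:\ (n_0,K_0,\sigma_0)\text{ is resolvable}\big\}.\tag{3}$$

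For $\kappa>\kappa_c$, fix a resolvable triple whose value in (3) is below $\kappa$, and let $s_n=(K/K_0)^{1/(1-\alpha)}\asymp n^{-1/2}$. A *window* is a square of side $s_n$ inside $[0,1]^2$ with corners in $(s_n/2)\mathbb Z^2$. Its *core* is the concentric closed square of half the side.

Split each window into $n_0^2$ squares. In each square, average $(\lceil ns_n/n_0\rceil-1)^2$ interior observations and divide by $s_n$. The standard deviation of the result tends to $\sigma n_0/(ns_n^2)$, a constant smaller than $\sigma_0$. Add independent normal noise to raise it to $\sigma_0$, and apply $\psi$. The output is the window's *vote*.

A *chain* is a sequence of $N=\lceil\log_8n\rceil$ distinct windows in which consecutive cores touch. Define
$$\hat\theta=\text{the union of the cores of all chains in which more than half the votes are }1.\tag{4}$$
This is Wang's union of curves with the minimum along a curve replaced by a majority. A depth-first search computes it with $O(n^2)$ operations and $O(n)$ evaluations of the fixed rule $\psi$.

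**Theorem 1.** *For model (1) and the classes of Section 2, $\kappa_c$ is finite and the following statements hold.*

*(a) Suppose $\kappa>\kappa_c$. There is a constant $C$, independent of $f$ and $n$, such that with $\epsilon_n=Cn^{-1/2}\log n$ the following holds with probability at least $1-C/n$ for large $n$. If $f\in\mathcal F_0$, then $\hat\theta$ is empty. If $f\in\mathcal F_1(K)$, then*
$$\theta\cap[\epsilon_n,1-\epsilon_n]^2\ \subset\ \hat\theta\ \subset\ \{p:d(p,\theta)\le\epsilon_n\}.$$
*In particular, $R_n(\kappa)=O(1/n)$.*

*(b) If $\kappa\le\kappa_c$, then $\liminf_nR_n(\kappa)>0$.*

*(c) If $\kappa<\kappa_c$, then any tests with $\sup_{\mathcal F_0}E_f\psi_n\to0$ satisfy $\inf_{\mathcal F_1(K)}E_f\psi_n\to0$.*

For a curve inside $[\epsilon_n,1-\epsilon_n]^2$, part (a) bounds the Hausdorff error by $\epsilon_n$.

Definition (3) is a finite-size criterion of the kind used in percolation (Grimmett 1999). Percolation arguments for detection appear in Arias-Castro and Grimmett (2013) and the work cited there.

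### 3.2 Hiding a Curve in the Background

Theorem 1 leaves open whether $\kappa_c=0$, which is what the lattice results would suggest.

**Theorem 2.** *For model (1) and the classes of Section 2, there is $\kappa_0>0$ such that $R_n(\kappa)\to1$ for every $\kappa\le\kappa_0$. Hence $0<\kappa_c<\infty$. For these $\kappa$, even when a curve is known to be present, every estimate $\hat p_n$ of a point on it satisfies*
$$\limsup_n\ \inf_{f\in\mathcal F_1(K)}P_f\{d(\hat p_n,\theta)\le1/8\}\le1/2.$$

The proof randomizes the curve and lets the background depend on it. We expand the likelihood ratio in a series graded by degree. Suppose that, after randomization at fine scales, all terms of degrees $1,\dots,k-1$ have vanished. The terms of degree below $2k$ are then local. A random displacement at a much larger scale makes each of them so small that an admissible background can cancel it exactly. The order of vanishing thus doubles. The price is a small decrease in the radius at which the series is controlled, and these decreases are summable.

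Three ingredients come from earlier work. The displacements adapt the unpredictable paths of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for testing. Matching moments within a cell follows Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011); see Kania, Manole, Wasserman, and Balakrishnan (2025) for its use with imprecise null hypotheses. Doubling an order while shrinking a radius goes back to Kolmogorov (1954). The new step is the cancellation across scales by a background that depends on the curve.

## 4. EXAMPLES

### 4.1 Jumps and Cusps on a Smooth Surface

Let $g$ be continuously differentiable on the plane with $|\nabla g|\le1/2$. Let $\Omega$ be the disc of radius $0.3$ centered in the unit square, as in Wang's second example. For $\alpha=0$ and small $K$, the function $g+2K1_\Omega$ belongs to $\mathcal F_1(K)$. Theorem 1 detects it at a contrast of order $n^{-1/2}$, without using its circular shape.

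For $\alpha>0$ and a line $\theta$ through the center, $g+4K\,d(\cdot,\theta)^\alpha$ belongs to $\mathcal F_1(K)$. A square-root cusp is thus detected at a contrast of order $n^{-1/4}$.

The lower bounds concern the worst case over the class. The curves used in Theorem 2 are monotone and continuously differentiable, but have curvature of order $n^{1/2}$.

### 4.2 A Trail in a Lattice

Observe independent normal variables of variance one on an $m\times m$ lattice, with $m$ a power of two. Under the null hypothesis all means lie in $[-\gamma\mu,\gamma\mu]$. Under the alternative the means equal $\mu$ on an unknown up-right path, and lie in $[-\gamma\mu,\gamma\mu]$ elsewhere. The path runs from boundary to boundary and meets the central square of side $m/2$.

**Theorem 3.** *For each $0<\gamma<1$ there is $\mu_0>0$ such that, for $0<\mu\le\mu_0$, the minimax sum of the two error probabilities tends to one as $m\to\infty$.*

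When $\gamma=0$, every fixed $\mu>0$ is detectable (Chatterjee and Zeitouni 2018). An arbitrarily small relative uncertainty in the background therefore creates a positive threshold.

## 5. CONCLUSIONS AND DISCUSSION

For the classes of Section 2, uniformly consistent detection at contrast $\kappa n^{-(1-\alpha)/2}$ is possible exactly when $\kappa>\kappa_c$. Whenever it is possible, the curve can also be located.

The constant $\kappa_c$ and the nearly critical rules $\psi$ are not explicit, so (4) is not offered as a practical algorithm. We have not shown that $R_n(\kappa)\to1$ throughout $\kappa<\kappa_c$. Nor have we shown that locating a curve known to be present has the same critical constant. Surfaces in higher dimensions would need a further idea, because our bound uses the merely polylogarithmic overlap of two random curves in the plane.

## APPENDIX: PROOFS

### Proofs of Lemmas

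Throughout, $n$ is large and $C$ denotes a constant that may change. In Lemma A.1 and the proof of Theorem 1 it may depend on the fixed parameters. In Lemmas A.2–A.6 it is absolute.

**Lemma A.1.** *For $f\in\mathcal F_0\cup\mathcal F_1(K)$, every $n\times n$ reading is within Euclidean distance $C$ of the array $(f(i_1/n,i_2/n))$.*

*Proof.* We bound the sum of the squared oscillations of $f$ over the pixels. For $\mathcal F_0$ it is at most 2.

By (C1), the part of $\theta$ in any fixed bounded region lies in arcs of bounded total length. Hence $O(2^in)$ pixels lie within $2^{i+1}/n$ of $\theta$, for $1\le2^i\le2n$. Use the second bound in (C2) for pixels within $1/n$ of $\theta$, and the gradient bound for the others. The sum is at most
$$2+CK^2n^{1-2\alpha}\sum_{1\le 2^i\le2n}2^{i(2\alpha-1)}\le2+CK^2n^{1-\alpha}=2+C\kappa^2,$$
because $2^{i(2\alpha-1)}\le(2n)^\alpha2^{-i(1-\alpha)}$. □

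We now construct the functions for Theorem 2. Let $m$ be the power of two for which $\Delta=1/m\in[8h,16h)$, and put $b=n\Delta$. The *cells* are the squares
$$\big(\tfrac1{2n},\tfrac1{2n}\big)+\Delta(i_1,i_2)+[0,\Delta]^2,\qquad(i_1,i_2)\in\mathbb Z^2.$$
Those with $0\le i_1,i_2<m$ are *observed*, and each contains $b^2$ design points. Label a cell by its *time* $t=i_1+i_2$ and *height* $x=i_2$.

A *path* is a sequence of cells $(t,x(t))_{t\in\mathbb Z}$ with $x(t+1)-x(t)\in\{0,1\}$. In each cell of a path, join the midpoints of the entry and exit sides. Use a segment if the sides are opposite, and a quarter circle about their common corner otherwise. These pieces, of four types $\tau$, form a curve $\theta$.

Within a path cell, let $\delta$ be the signed distance to the line or circle carrying its piece, positive on the left. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1/4,1/4)$, equal to one on $[-1/8,1/8]$, with $|\chi'|\le10$. The *tile* of type $\tau$ is
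$$\phi_\tau=G(\delta),\qquad G(t)=2K\,\mathrm{sgn}(t)|t|^\alpha\chi(t/\Delta),\quad G(0)=0.$$

Let $\mathcal B$ be the set of continuously differentiable functions with compact support in the interior of a cell and gradient at most one. Placing members of $\mathcal B$ in the observed cells, and zero elsewhere, gives a member of $\mathcal F_0$.

**Lemma A.2.** *Place the tiles on a path and members of $\mathcal B$ in all other cells. If $\theta$ meets $[1/4,3/4]^2$, the resulting function belongs to $\mathcal F_1(K)$.*

*Proof.* The curve is unbounded and monotone in both coordinates, which gives (C1).

The sets $\{|\delta|\le\Delta/4\}$ meet cell boundaries only on entry and exit sides, where $\delta$ and $\nabla\delta$ match. They form a band on which $\delta$ is continuously differentiable, $|\nabla\delta|=1$, and $d(p,\theta)\le|\delta(p)|$. For $|t|,|t'|\le\Delta/4$,
$$|G'(t)|\le7K|t|^{\alpha-1}\quad(t\ne0),\qquad|G(t)-G(t')|\le24K|t-t'|^\alpha.$$
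The gradient bound in (C2) follows.

If a segment $[p,q]$ is not contained in the band, cut it at its first and last points outside the band's interior, where the tiles vanish. In every case the tiles contribute at most $48K|p-q|^\alpha$ to $|f(p)-f(q)|$. The background contributes at most $|p-q|\le K|p-q|^\alpha$ when $|p-q|\le h$. This proves (C2).

Follow a ray from $p\in\theta$ within angle $\pi/6$ of the left normal, for a distance at most $h\le\Delta/8$. Along it, $\nabla\delta$ changes at rate at most $8/(3\Delta)$. The derivative of $\delta$ along the ray is therefore at least $\cos(\pi/6)-1/3>1/2$. So $f(q)\ge K|q-p|^\alpha$, while $f(p)=0$. Likewise $f(q)\le-K|q-p|^\alpha$ in the opposite sector. This proves (C3). □

For a function on a cell, let $\|\phi\|^2$ be $\sigma^{-2}$ times its sum of squares over the design points. Since $|\phi_\tau|\le2K\Delta^\alpha\le2\Delta$,
$$\|\phi_\tau\|\le\mu:=2n\Delta^2/\sigma\le512\,\kappa^{2/(1-\alpha)}/\sigma.\tag{A.1}$$
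Let $\Lambda_\phi$ be the likelihood ratio of one cell's data under mean $\phi$ against mean zero. For a signed measure $\omega$, write $\Lambda_\omega=\int\Lambda_\phi\,\omega(d\phi)$.

**Lemma A.3.** *Suppose $\mu\le1$. There are a countably supported probability $\rho$ on $\mathcal B$, an absolute constant $C_1$, and functions $g_{\tau i}$, $i\ge1$, such that*
$$\int g_{\tau i}\,d\rho=0,\qquad|g_{\tau i}|\le e^{C_1i^4}.$$
*When the cell's mean is drawn from $\rho$, the variables $X_{\tau i}=\Lambda_{g_{\tau i}\rho}/\Lambda_\rho$ have mean zero and satisfy*
$$EX_{\tau i}^2\le C\mu^24^{-(i-1)^2},\qquad\Lambda_{\phi_\tau}/\Lambda_\rho=1+\sum_{i\ge1}X_{\tau i}\quad\text{in }L^2.$$

*Proof.* Fix $\tau$ and $i$, and put $l=i^2$ and $\epsilon=4^{-l}$. There is a function $\phi$ such that, for an absolute $C_0\ge1$,
$$\epsilon\phi/C_0\in\mathcal B,\qquad\|\phi\|\le\mu,\qquad\|\phi-\phi_\tau\|\le C\mu\epsilon^{1/2}.$$

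If $\epsilon\ge1/b$, obtain $\phi$ by multiplying $\phi_\tau$ by a smooth cutoff. Take the cutoff to be zero within $\epsilon\Delta/2$ of the piece of curve and of the cell boundary, and one beyond distance $\epsilon\Delta$. The gradient of the product is at most $C/\epsilon$, and only $C\epsilon b^2$ design points are affected. If $\epsilon<1/b$, interpolate $\phi_\tau$ at the design points by bumps of radius $1/(3n)$. Their gradients are at most $Cb\le C/\epsilon$.

Take the nodes $t_r=r\epsilon/(C_0l)$, $0\le r\le l$. Let $c_r$ be their Lagrange basis polynomials evaluated at 1, so that $|c_r|\le(C_0l/\epsilon)^l$. The error $1-\sum_rc_rt_r^d$ is zero for $d\le l$. By the interpolation remainder formula, its absolute value is at most $\binom d{l+1}\le2^d$ for $d>l$.

Let $\omega_{\tau i}$ put mass $c_r$ at $t_r\phi\in\mathcal B$. Its total mass is one. Under pure noise, $E\Lambda_\phi\Lambda_{\phi'}=e^{\langle\phi,\phi'\rangle}$, so
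$$E(\Lambda_\phi-\Lambda_{\omega_{\tau i}})^2=\sum_{d>l}\frac{\|\phi\|^{2d}}{d!}\Big(1-\sum_rc_rt_r^d\Big)^2\le C\mu^24^{-l}.$$
The map $\phi\mapsto\Lambda_\phi$ is Lipschitz from the unit ball into $L^2$. Therefore, under pure noise,
$$E(\Lambda_{\phi_\tau}-\Lambda_{\omega_{\tau i}})^2\le C\mu^24^{-i^2}.\tag{A.2}$$

Let $\rho$ put mass $1/2$ at zero and, for each $(\tau,i)$, spread mass $2^{-i}/8$ evenly over the functions $t_r\phi$. Set $\omega_{\tau0}=\rho$. All atoms have norm at most $\mu$, so (A.2) also holds for $i=0$. Now take
$$g_{\tau i}=d(\omega_{\tau i}-\omega_{\tau,i-1})/d\rho.$$
The bound on $c_r$ gives the bound on $g_{\tau i}$. The remaining claims follow from (A.2) and $\Lambda_\rho\ge1/2$. □

Let $P_0$ be the law of the data when the observed cells receive independent means from $\rho$. It is a mixture over $\mathcal F_0$. We describe likelihood ratios against $P_0$ by series.

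A *word* $w$ assigns a pair $(\tau,i)$ to each cell in a set of observed cells. Its *degree* $|w|$ is the sum of the indices $i$, and $y^w$ is the corresponding product of variables $y_{c\tau i}$. For a series $F=\sum_wF(w)y^w$, put
$$\|F\|_\lambda^2=\sum_w\lambda^{|w|}F(w)^2.$$
We multiply only series on disjoint sets of cells, and for these the norm is multiplicative. For a set $T$ of times, $F|_T$ retains the words all of whose times lie in $T$.

Let $F(X)$ result from replacing $y_{c\tau i}$ by $X_{\tau i}$, evaluated on the data in cell $c$. Under $P_0$, words on different sets of cells are orthogonal. Applying the Cauchy–Schwarz inequality within each set gives
$$E_0F(X)^2\le\|F\|_\lambda^2\quad\text{whenever}\quad\sum_{\tau,i}\lambda^{-i}EX_{\tau i}^2\le1.\tag{A.3}$$

A *screen* on a finite set $B$ of cells is a series $1+Q$, where $Q$ uses only nonempty words in $B$ and
$$\sum_w|Q(w)|e^{C_1|w|^4}\le1.\tag{A.4}$$
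Substituting the functions $g_{\tau i}$ in a screen gives a nonnegative function of integral one against the product of copies of $\rho$. A screen therefore specifies a prior on backgrounds.

A *scene* consists of a path and finitely many screens, on disjoint sets that avoid the path. Its series is the product of the screens and of the factors $1+\sum_iy_{c,\tau(c),i}$ over observed path cells $c$.

A scene defines a prior. Put tiles on the path and draw the screened backgrounds from their priors. Use $\rho$ independently in the other observed cells, and zero elsewhere. By Lemma A.3, the likelihood ratio of this mixture against $P_0$ is the scene's series evaluated at $X$. It remains to find an average of such series that is close to 1.

For an integer $\ell\ge1$ and $0<\eta\le1/2$, let $R=2^\ell$ and $D=\sum_{i=1}^\ell D^{(i)}$. Here $D^{(i)}$ linearly interpolates uniform variables on $[0,\eta2^i]$ placed at the multiples of $2^i$, and all these variables are independent. Thus $0\le D\le R$, and the slope of $D$ is at most $\ell\eta$ in absolute value.

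**Lemma A.4.** *Each $D(t)$ has density at most $2/(\eta R)$. Let $L\ge8$, and let $t_1<t_2<\cdots$ be at most $\nu M$ integers with gaps at least $L/2$. Let $J_1,J_2,\dots$ be fixed intervals of length $6L$, and put*
$$S=\eta^{-1}\{96(1+\log M)+48ML/R\}.$$
*If $0\le\zeta<1/S$, then*
$$E\prod_i\big(1+\zeta1\{D(t_i)\in J_i\}\big)\le(1-\zeta S)^{-\nu}.$$

*Proof.* The node of $D^{(\ell)}$ nearest to $t$ has weight at least $1/2$ in $D(t)$. This gives the first claim.

Let $\mathcal G_{t'}$ be generated by the node variables of each $D^{(i)}$ at positions below $t'+2^i$. It determines $D$ up to time $t'$. For $t-t'\ge4$, choose the largest $i\le\ell$ with $2^{i+1}\le t-t'$. The node of $D^{(i)}$ nearest to $t$ is not among these variables. So the conditional density of $D(t)$ is at most $8/\{\eta\min(t-t',R)\}$.

Put $e_d=48L/\{\eta\min(dL/2,R)\}$. This sequence is nonincreasing, and $\sum_{d\le M}e_d\le S$. Expanding the product and conditioning successively bounds its mean by
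$$\sum_{q\ge0}\zeta^q\sum_{1\le i_1<\dots<i_q\le\nu M}e_{i_1}e_{i_2-i_1}\cdots e_{i_q-i_{q-1}}.$$
Divide the indices into $\nu$ consecutive groups of size $M$. For the first selected index in each group, replace the preceding gap by its rank in that group. This can only increase the term. The sum then factors over the groups, and each factor is at most $\sum_q(\zeta S)^q$. □

Fix a large absolute integer $j_0$; the constants $C$ do not depend on it. For $j\ge0$ define
$$k_j=2^j,\qquad\ell_j=2^{(j+j_0)^2},\qquad r_0=1,\quad r_{j+1}=8\cdot2^{\ell_j},\qquad L_j=8k_jr_j,$$
$$\lambda_0=1/32,\qquad\lambda_{j+1}=\lambda_j\ell_j^{-36/k_j}.$$
Since $\sum_j(j+j_0)^22^{-j}\le Cj_0^2$,
$$\lambda_\infty:=\lim_j\lambda_j\ge e^{-Cj_0^2}>0.\tag{A.5}$$

A *$j$-guide* is a function $u:\mathbb Z\to\mathbb R$ with $|u(t+1)-u(t)-1/2|\le2^{-j-1}$. Its increments lie in $[0,1]$. Its *$j$-tube* is the set of cells with $|x-u(t)|\le r_j$. We shall assign to each $j$-guide a series $F_j[u]$ with the following properties.

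**(P1)** $F_j[u]$ is an average of series of scenes whose paths and screens lie in the $j$-tube of $u$. In particular, its constant term is one.

**(P2)** $F_j[u]|_T$ depends only on the values of $u$ within distance $r_j$ of $T$. If $T$ and $T'$ are more than $r_j$ apart, then $F_j[u]|_{T\cup T'}=F_j[u]|_T\,F_j[u]|_{T'}$.

**(P3)** $F_j[u](w)=0$ for $0<|w|<k_j$.

**(P4)** If $T$ is a union of $\nu$ intervals of at most $2L_j$ integers each, then $\|F_j[u]|_T\|_{\lambda_j}^2\le2^\nu$.

When $j$ is fixed, we write $k,r,L$ for $k_j,r_j,L_j$. Given numbers $\xi_i,\xi_i'\in\{0,L/2\}$, cut the time axis at the points $iL+\xi_i$. The resulting *columns* have widths between $L/2$ and $3L/2$. Cut column $i$ into *bricks* at the heights $\xi_i'+L\mathbb Z$. We call this partition a *wall*.

A brick is *hit* by a $j$-guide $v$ if it meets the $j$-tube of $v$. Since $r\le L/8$, at most three bricks in each column are hit. Moreover, a hit confines $v$, at the first time of the column, to an interval of length $3L$ determined by the brick.

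**Lemma A.5.** *Assume (P1)–(P4) at level $j$, and fix a wall and a $(j+1)$-guide $u$. Take $D$ with $\ell\le2\ell_j$, $R=2^\ell\ge L$, and $\eta=2^{-j-2}/\ell$, so that $u+D$ is a $j$-guide. For each brick $B$, let $Q_B$ be a nonrandom series on nonempty words in $B$, with*
$$|Q_B(w)|\le8\,|EF_j[u+D](w)|.$$
*Put*
$$H=F_j[u+D]\prod_{B\text{ not hit by }u+D}(1+Q_B).\tag{A.6}$$
*If $T$ is a union of $\nu$ intervals of at most $256kR$ integers each, then $\|EH|_T\|_{\lambda_{j+1}}^2\le2^\nu$.*

*Proof.* Consider a word with nonzero coefficient in $F_j[v]$, and split it at time gaps exceeding $r$. By (P2) and (P3), each piece has degree $d\ge k$. The time span of the piece is less than $dr$, so it meets at most $2+d/(4k)\le3d/k$ columns. By (P1), the word $w$ therefore meets at most $9|w|/k$ bricks, all of them hit.

Put $\beta=2\ell_j^{-4}$. For a finite set $U$ of bricks, consider the part of $F_j[v]$ whose words meet exactly the bricks in $U$. By the preceding bound and (P4), its squared $\lambda_{j+1}$-norm is at most
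$$(\lambda_{j+1}/\lambda_j)^{k|U|/9}\,2^{|U|}=\beta^{|U|}.\tag{A.7}$$

Let $I_B$ indicate that $u+D$ hits $B$, and let $\pi_B=EI_B$. By Lemma A.4,
$$\pi_B\le\pi:=6L/(\eta R).\tag{A.8}$$
Minkowski's inequality and (A.7) with $U=\{B\}$ give $\|Q_B\|_{\lambda_{j+1}}\le8\pi_B\beta^{1/2}$. Hence the part $H_U$ of $H$ that meets exactly the bricks in $U$ satisfies
$$\|H_U\|_{\lambda_{j+1}}\le\prod_{B\in U}\beta^{1/2}(I_B+8\pi_B).$$

Let $D'$ be an independent copy of $D$, with indicators $I_B'$. Restrict all bricks to the columns that meet $T$. Then
$$\|EH|_T\|_{\lambda_{j+1}}^2\le\sum_U\big(E\|H_U\|_{\lambda_{j+1}}\big)^2\le E\prod_B\{1+\beta(I_B+8\pi_B)(I_B'+8\pi_B)\}.$$
In each column, the sums of $I_B$, of $I_B'$, and of $\pi_B$ are at most 3. The product over a column with first time $t$ is therefore at most
$$e^{240\beta\pi}\big(1+7\beta\,1\{|D(t)-D'(t)|\le3L\}\big).$$

There are at most $\nu M$ columns, where $M=514kR/L$. Condition on $D'$ and apply Lemma A.4. The resulting bound is
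$$\{e^{240\beta\pi M}(1-7\beta S)^{-1}\}^\nu.$$
Here $k\le\ell_j$, $\eta^{-1}\le8\ell_j^2$, and $\log M\le C\ell_j$. So $\pi M+S\le C\ell_j^3$ and $\beta(\pi M+S)\le C/\ell_j$. For large $j_0$, Lemma A.4 applies and the bound is at most $2^\nu$. □

The next lemma is the main step.

**Lemma A.6.** *For every $j\ge0$ there are series $F_j[u]$ satisfying (P1)–(P4).*

*Proof.* Let $F_0[u]$ be the series of the path $\lfloor u\rfloor$ with no screens. Properties (P1)–(P3) are immediate. Property (P4) follows from $(1-\lambda_0)^{-16}<2$.

Assume the properties at level $j$, and let $u$ be a $(j+1)$-guide. Take $D$ as in Lemma A.5 with $\ell=\ell_j$, so that $r_{j+1}=8R$. Independently, draw a wall with independent uniform $\xi_i,\xi_i'\in\{0,L/2\}$. Let $\bar F$ be the part of $EF_j[u+D]$ with degrees in $[k,2k)$.

We first record a numerical bound. For large $j_0$ and all $j$,
$$16\,\pi\,(6L^2)^{2k}\lambda_j^{-k}e^{16C_1k^4}\le1.\tag{A.9}$$
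Indeed, by (A.5) and (A.8), the logarithm of the left side is at most
$$C(k\log L+kj_0^2+k^4+\log\ell_j)-\ell_j\log2.$$
We have $\log L\le C2^{(j+j_0-1)^2}$, so $k\log L/\ell_j\le C2^{-j-2j_0}$. The other positive terms are also $o(\ell_j)$ as $j_0\to\infty$, uniformly in $j$. This proves (A.9). In particular, $\pi\le1/2$ and $R\ge L$.

Suppose $\bar F(w)\ne0$. Then $w$ has no time gap exceeding $r$, since otherwise (P2) and (P3) would force $|w|\ge2k$. Its times span at most $(2k-2)r$. By (P1), its heights span at most $2kr=L/4$. Hence $w$ lies in one brick with probability at least $1/4$. By (A.8),
$$a(w):=P\{w\text{ lies in one brick and that brick is not hit}\}\ge1/8.$$
Define
$$Q_B=-\sum_{w\text{ in }B,\ \bar F(w)\ne0}\frac{\bar F(w)}{a(w)}\,y^w,\qquad F_{j+1}[u]=EH.$$
Here $H$ is given by (A.6), and the expectation is over both $D$ and the wall. We check the four properties at level $j+1$.

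*Property (P1).* For $w$ in $B$ with $|w|<2k$, (P4) gives $|F_j[u+D](w)|\le2\lambda_j^{-k}$. For nonempty $w$ this coefficient vanishes unless $B$ is hit. Thus $|Q_B(w)|\le16\pi\lambda_j^{-k}$.

Encode a word by listing $(c,\tau)$ exactly $i$ times when cell $c$ carries $(\tau,i)$. A brick has at most $3L^2/2$ cells, so it has at most $(6L^2)^{2k}$ words of degree below $2k$. By (A.9), each $1+Q_B$ satisfies (A.4) and is a screen.

The bricks used in (A.6) are not hit, so they avoid the earlier path and screens. The $j$-tube of $u+D$, and every brick with $Q_B\ne0$, lie within vertical distance $R+r+5L/2\le8R$ of $u$. This gives (P1).

*Property (P2).* The series $H|_T$, including the coefficients $\bar F(w)/a(w)$ in it, uses $u$, $D$, and the wall only within distance $2L$ of $T$. It therefore uses only independent variables attached to times within $2L+R\le3R$ of $T$.

If $T$ and $T'$ are more than $8R$ apart, no column meets both. Then $H|_{T\cup T'}=H|_T\,H|_{T'}$, and the two factors are independent. Taking expectations gives (P2).

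*Property (P3).* Every nonconstant term of every factor in (A.6) has degree at least $k$. For $0<|w|<2k$ we thus have
$$H(w)=F_j[u+D](w)+\sum_{B\text{ not hit}}Q_B(w).$$
The first term has mean $\bar F(w)$. By the definition of $a(w)$, the second has mean $-\bar F(w)$. Since $k_{j+1}=2k$, this gives (P3).

*Property (P4).* We have $2L_{j+1}=256kR$. Apply Lemma A.5 for each wall, and then use Jensen's inequality. □

### Proofs of Theorems 1, 2, and 3

**Proof of Theorem 1.** We first exhibit a resolvable triple. Take $K_0=1$, and choose $0<t\le1/8$ with $t^\alpha\ge8t$. For $f\in\mathcal F_1(1)$, take $p\in\theta\cap[1/4,3/4]^2$. If $\alpha>0$, let $q'=p$ and take $q$ in its sector at distance $t$. If $\alpha=0$, take $q$ and $q'$ at distance $t$ on the axes of the two sectors.

By (C2) and (C3), for $n_0$ large and independent of $f$, the entries of any reading at pixels containing $q$ and $q'$ differ by at least $t^\alpha/2\ge4t$. For $f\in\mathcal F_0$ and large $n_0$, entries at pixels within distance $2t$ differ by at most $3t$. Compare the largest such difference with $3.5t$. For small $\sigma_0$ this rule has the required accuracy, so $\kappa_c<\infty$.

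(a) Call a window *crossed* if its core meets $\theta$. Call it *clear* if $f\in\mathcal F_0$, or if it is farther than $A^{1/(1-\alpha)}h$ from $\theta$. A vote is *wrong* if it is 0 in a crossed window or 1 in a clear one.

The array supplied to $\psi$ is a noisy reading of the function (2). So each vote is wrong with probability at most $2^{-80}$. The windows fall into four families with disjoint interiors, and votes within a family are independent. Any $N/2$ windows include at least $N/8$ from one family. The probability that some chain has at least $N/2$ wrong votes is therefore at most
$$Cn\,8^N2^N2^{-10N}\le C/n.$$

Outside this event, every chain accepted in (4) contains a window that is not clear. This proves the claim for $\mathcal F_0$ and the right-hand inclusion.

For the left-hand inclusion, let $p\in\theta\cap[\epsilon_n,1-\epsilon_n]^2$, with $\epsilon_n\ge(N+1)s_n$. Some arc of $\theta$ joins $p$ to a point at distance at least $1/10$. Extend the cores to a tiling of the plane. Among the cores meeting this arc, take a shortest sequence of touching cores from one end to the other. Its first $N$ members are the cores of a chain of crossed windows. That chain is accepted, so $p\in\hat\theta$.

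(b) Suppose $R_n(\kappa)\to0$ along a subsequence. Rounding a test at $1/2$ at most doubles its errors, so we may use nonrandomized tests. By Lemma A.1 and the Cauchy–Schwarz inequality, replacing the sampled values by a reading raises an error probability $e$ to at most $Ce^{1/2}$. For some $n_0$, all readings thus have error probability at most $2^{-81}$.

With $n_0$ fixed, a slight increase of $\sigma$ changes the normal laws arbitrarily little in total variation, uniformly in their means. So $(n_0,\kappa n_0^{-(1-\alpha)/2},\sigma_0)$ is resolvable for some $\sigma_0>\sigma$. By (3), $\kappa_c<\kappa$.

(c) Suppose the sizes tend to zero while the worst-case powers stay bounded away from zero along a subsequence. Fix $\sigma_0<\sigma$, and put $\sigma_1^2=\sigma^2-\sigma_0^2$. With $Z$ a standard normal array and $\Phi$ the normal distribution function, define
$$V(z)=\sigma_1\Phi^{-1}\{E\psi_n(z+\sigma_1Z)\}.$$
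The Neyman–Pearson lemma for two normal means shows that $V$ is 1-Lipschitz.

Apply $V$ to data with noise level $\sigma_0$. Then $E\Phi(V/\sigma_1)=E_f\psi_n$, and $\mathrm{Var}\,V\le\sigma_0^2$ by the Gaussian Poincaré inequality. Hence $EV\to-\infty$ uniformly over $\mathcal F_0$, while $EV$ is bounded below uniformly over $\mathcal F_1(K)$. By Lemma A.1, both statements remain true for arbitrary readings.

By Chebyshev's inequality, the rule $1\{V>-c\}$ has error probability at most $2^{-80}$ when $c$, and then $n$, are large. So $\kappa_c\le\kappa(\sigma/\sigma_0)^{(1-\alpha)/2}$. Letting $\sigma_0\uparrow\sigma$ gives $\kappa_c\le\kappa$. □

**Proof of Theorem 2.** Put $\lambda=\lambda_\infty/2$, an absolute constant. By (A.1) and Lemma A.3, we can choose $\kappa_0$ so that $\mu\le1$ and the condition in (A.3) holds for all $\kappa\le\kappa_0$.

Let $R=2^\ell=m/64$, and take the largest $j$ with $L_j\le R$. Then $j\to\infty$ with $n$. Also $\ell\le2\ell_j$, because $R<L_{j+1}$. With $D$ as in Lemma A.5, define
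$$F^\pm=EF_j[u_\pm+D],\qquad u_\pm(t)=t/2\pm m/8.$$

By (P1), all paths involved stay within $R+r_j\le m/32$ of $u_\pm$. At time $m$, both indices of the path cell lie in $[11m/32,21m/32]$. Lemma A.2 therefore shows that $F^\pm(X)=dP_\pm/dP_0$ for mixtures $P_\pm$ over $\mathcal F_1(K)$.

The observed times form an interval of fewer than $128R$ integers. Lemma A.5 with all $Q_B=0$ gives $\|F^\pm\|_{\lambda_{j+1}}^2\le2$. By (P3) and (A.3),
$$E_0\Big(\frac{dP_\pm}{dP_0}-1\Big)^2\le\|F^\pm-1\|_\lambda^2\le2^{1-k_j}\longrightarrow0.$$
Thus $P_\pm$ and $P_0$ merge in total variation, and $R_n(\kappa)\to1$. Theorem 1(a) now gives $\kappa_c\ge\kappa_0$.

Under $P_\pm$, the curves lie in the respective half-planes $\{p:\pm(p_2-p_1)\ge3/16-1/m\}$. For large $m$ these are more than $1/4$ apart. The events that $\hat p_n$ is within $1/8$ of each half-plane are therefore disjoint. Since $P_+$ and $P_-$ merge, one of these events has probability at most $1/2+o(1)$ under its own mixture. □

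**Proof of Theorem 3.** Let each cell hold one observation. Take $\mathcal B=[-\gamma\mu,\gamma\mu]$ and $\phi_\tau=\mu$ for every $\tau$. The proof of Lemma A.3 applies with $\phi=\phi_\tau$ and $C_0=1/\gamma$, so that $C_1$ depends only on $\gamma$. Lemmas A.4–A.6 use the cell model only through $C_1$, and they hold with $j_0$ depending on $\gamma$.

Choose $\mu_0\le1$ so that the condition in (A.3) holds at $\lambda_\infty/2$ for all $\mu\le\mu_0$. The proof of Theorem 2 then gives a null mixture and an alternative mixture that merge in total variation. □
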